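# HOW MUCH CAN FEEDBACK ADD? SHARP LIMITS FOR NOISY TOOLS AT A FIXED BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fixed script of tool calls can be nearly useless on a task that an interactive agent solves. A recent audit framework shows this with a noiseless interface on $n$ hypotheses, where feedback multiplies the optimal value by $n/(1+\log_2 n)$. We determine how far this separation can be pushed when tools have memoryless noise. For arbitrary priors, nonnegative utilities and query costs, the worst-case ratio is $\Theta(n/\log n)$.

For exact identification under the uniform prior, we also find a sharp trade-off. Suppose fixed queries beat guessing by a factor of at most $(\ln n)^a$, where $0<a<1$. Then adaptive queries beat guessing by at most $n^{a/(a+2)+o(1)}$. This exponent is attained by unit-cost tools with symmetric noise on a polylogarithmic alphabet, whereas noiseless tools reach only $n^{o(1)}$. The exponent tends to $1/3$ as $a$ increases to $1$, and it equals $1$ for $a>1$.

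## 1 INTRODUCTION

Anonymous (2026) audits a tool interface by comparing two Bayes values at the same budget. The value $V_{\rm na}$ is attained by the best pre-committed queries, and $V_{\rm ad}$ by the best adaptive policy. Proposition 5 of that paper shows that their ratio is unbounded. The example is noiseless, although the framework allows noise, unequal costs and general utilities. We ask whether these features permit a larger separation, and what $V_{\rm na}$ alone implies about $V_{\rm ad}$.

As an illustration, suppose one of $n$ links has failed and each call tests a dyadic block of links. Bisection finds the fault in $\log_2 n$ calls. A fixed script of the same length beats guessing by a factor of only $1+\log_2 n$. Now consider interfaces on which no affordable script beats guessing by more than $\sqrt{\ln n}$. If the tools are noiseless, a counting argument limits the adaptive factor to $2^{\sqrt{\ln n}}$. We show that with noise it can be $n^{1/5+o(1)}$, and no larger.

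Our contributions, all for finite memoryless specifications, are:

- We prove $V_{\rm ad}\le O(n/\log n)\,V_{\rm na}$ for every prior, nonnegative utility and system of costs (Corollary 4). The dyadic example is therefore optimal up to a constant.
- For uniform-prior identification, we bound $V_{\rm ad}$ using only $n$ and $V_{\rm na}$ (Theorem 5). A matching construction gives the exponent $a/(a+2)$ (Theorem 7).
- We show that noisy tools with unequal costs strictly improve the leading constant of the dyadic example (Proposition 8).

## 2 RELATED WORK

The closest result is Proposition 5 of Anonymous (2026), which builds on classical combinatorial search. Boreale & Pampaloni (2015) study the same kind of stateless noisy interface. They simulate an adaptive strategy by a non-adaptive one whose length is multiplied by the number of distinct actions used. We keep the budget fixed.

The quantities $N$ and $A$ below are Shtarkov sums (Shtarkov, 1987), or exponentials of maximal leakage (Issa et al., 2020). The "miracle" theorem of Alvim et al. (2012) gives $V_{\rm ad}\le nV_{\rm na}$ for nonnegative utilities. We know of no earlier $o(n)$ bound for general noisy channels.

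With unit costs, $\ln N$ and $\ln A$ are also minimax log-loss regrets, for fixed designs and adversarial contexts respectively (Jacquet et al., 2021; Liu et al., 2024). Liu et al. (2024) and Jia et al. (2025) bound the latter through sequential covering numbers. In its range, Theorem 7 gives the sharp comparison between the two regrets for $n$ experts that depend only on the current context.

Several ingredients are borrowed. Turning a random path of an adaptive policy into a fixed design is standard in stochastic probing (Gupta et al., 2017). Our splitting argument is in the spirit of version-space mistake bounds (Littlestone, 1988). We also use chaining (Dudley, 1967) and the classical passage from Rényi radius to success probability (Sibson, 1969; Arimoto, 1973).

## 3 FIXED AND ADAPTIVE CAPACITY

A specification has a hypothesis set $H$ of size $n\ge2$ and a finite set of queries. Query $q$ costs $c_q>0$ and returns a symbol from a finite alphabet with law $W_q(\cdot\mid h)$. Responses are independent given the hypothesis and the queries, and queries may be repeated. Every path must cost at most the budget $C$. A *design* is a fixed sequence of queries within this budget.

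Given a prior $p$ and a utility $u(a,h)$ on a finite action set, $V_{\rm na}$ and $V_{\rm ad}$ are the optimal expected utilities of designs and of adaptive policies. Throughout, $K$ denotes an absolute constant that may change from line to line.

**Definition 1 (Capacities).** For a policy with transcript laws $(P_h)_{h\in H}$, consider the sum $\sum_y\max_hP_h(y)$. Let $N$ be its maximum over designs and $A$ its maximum over adaptive policies.

For exact identification under the uniform prior, $N=nV_{\rm na}$ and $A=nV_{\rm ad}$. These are the factors by which the two protocols beat guessing. For any design, disjoint events $E_i$ and hypotheses $h_i$,

$$\sum_iP_{h_i}(E_i)\le N.\tag{1}$$

The noiseless case is a folklore counting argument, recalled in Appendix C.

**Proposition 2 (Noiseless special case).** *If all responses are deterministic, then $A\le2^{N-1}$, and hence $A/N\le n/(1+\log_2n)$.*

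## 4 TWO FINITE-BUDGET BOUNDS

The inequality $A\le2^{N-1}$ fails under noise: Section 5 gives interfaces with $N$ arbitrarily close to one and $A$ arbitrarily large. Its consequence for Shannon information does survive.

**Theorem 3 (Information bound).** *For every specification, prior and adaptive policy, the hypothesis $h$ and transcript $\tau$ satisfy $I(h;\tau)\le780N$ nats.*

**Corollary 4 (Worst-case ratio).** *For every specification, prior and nonnegative utility,*

$$V_{\rm ad}\le K\frac{n}{\ln n}\,V_{\rm na}.$$

The proofs are in Appendix A. We replay the queries of one adaptive run as a design. A potential function shows that hypotheses associated with different times of the run overlap little under that design.

Shannon information gives weak control of small success probabilities. The next bound handles those.

**Theorem 5 (Certificate from the fixed capacity).** *For every specification, every $\nu\ge\max\{N,3\}$ and every real $\alpha\ge3$,*

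$$\ln A\le\frac{\ln n}{\alpha}+K^\alpha\,\nu^{(\alpha-1)/2}\ln^3\nu.\tag{2}$$

The proof is in Appendix B. Neither theorem depends on the budget, the costs or the alphabets.

## 5 EXTREMAL INTERFACES

Take $H=\{0,\dots,b-1\}^T$, with one unit-cost query for each word $v$ of length less than $T$. Its noiseless answer $i_v(h)$ is the digit following $v$ if $v$ is a prefix of $h$, and is $0$ otherwise. The tool reports $i_v(h)$ with probability $\lambda/b$, and otherwise reports a uniformly random digit. The budget is $T$.

**Proposition 6 (Noisy tree).** *If $\lambda>0$ and $b\ge(1+\lambda)T^2$, this interface has*

$$N\le1+3\lambda,\qquad A\ge(1+\lambda/2)^T.$$

An adaptive policy follows each reported digit, so all $T$ responses favor the same hypothesis. Under a fixed design, two random responses favor a common hypothesis only through a birthday collision. An alphabet of size about $\lambda T^2$ makes such collisions too rare to matter. Theorem 5 shows that no other mechanism achieves a better exponent.

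**Theorem 7 (Sharp trade-off).** *Let $A^\star(n,\nu)$ be the supremum of $A$ over specifications with $n$ hypotheses and $N\le\nu$. As $n\to\infty$:*

1. *If $\nu\to\infty$ and $\nu=o\big(\ln n/(\ln\ln n)^3\big)$, then*
$$\ln A^\star(n,\nu)=(1+o(1))\,\frac{\ln\nu}{\ln\nu+2\ln\ln n}\,\ln n.$$
2. *If $\nu>1$ is fixed, then $\ln A^\star(n,\nu)=\Theta_\nu(\ln n/\ln\ln n)$.*

*Both lower bounds hold with unit costs, symmetric noise and alphabets of size $O(\nu\ln^2n)$.*

Table 1 compares this with the noiseless case. Its last row is the dyadic example.

**Table 1:** Largest adaptive capacity $A$ when $N\le\nu$.

| $\nu$ | noiseless tools | noisy tools |
|---|---|---|
| constant greater than $1$ | $O(1)$ | $n^{\Theta(1/\ln\ln n)}$ |
| $(\ln n)^a$, $0<a<1$ | $n^{o(1)}$ | $n^{a/(a+2)+o(1)}$ |
| $(\ln n)^a$, $a>1$ | $n$ | $n$ |

By Proposition 2, the dyadic ratio is exactly optimal for noiseless uniform-prior identification. It is not exactly optimal in the full model.

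**Proposition 8 (The constant can be improved).** *For all large $d$, there is a noisy specification with unequal costs and $n=3^d$ for which $A/N\ge1.006\,n/\log_2n$.*

The results of this section are proved in Appendix C.

## 6 LIMITATIONS AND CONCLUSION

The constants are too large for numerical audits of small benchmarks. We do not determine the best constant in Corollary 4, or the shape of the transition between $\nu\asymp\ln n/(\ln\ln n)^3$ and $\nu\asymp\ln n$. The noisy tree uses heavy noise and a growing alphabet, so the trade-off for binary responses may differ.

Noise raises the worst-case value of feedback by at most a constant factor over the dyadic ratio. For identification tasks on which fixed designs are weaker than in that example, however, noise can raise the adaptive gain from subpolynomial to polynomial.

## A PROOF OF THE INFORMATION BOUND

By conditioning on its private randomness, we may assume that the policy is deterministic. Pad all paths to a common length with free queries whose response is constant. Norms without subscripts are Euclidean.

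**Step 1: a surrogate for information.** Let $\pi_t$ be the posterior before the $t$-th response. At this step, write $W_h=W_{q_t}(\cdot\mid h)$ and $Q=\sum_h\pi_t(h)W_h$, and set

$$\rho_t(j,h)=\langle\sqrt{W_j},\sqrt{W_h}\rangle,\qquad e_t(h)=\|\sqrt{W_h}-\sqrt Q\|^2\le2,\qquad Z_h=\{z:W_h(z)>4Q(z)\}.$$

Then $W_h(Z_h)\le4e_t(h)$. For $h$ in the support of $\pi_t$ and any $j\in H$, define

$$a_t(h,z)=e_t(h)+\mathbf 1_{Z_h}(z)\sqrt{\frac{W_h(z)}{Q(z)}},\qquad b_t(h,j)=\sum_za_t(h,z)\sqrt{W_h(z)W_j(z)}.$$

Symbols with $Q(z)=0$ contribute nothing. Put $g_t(h)=b_t(h,h)$, so that $g_t(h)\ge e_t(h)+W_h(Z_h)$. Let

$$\Gamma=\mathbb E\sum_t\sum_h\pi_t(h)g_t(h).$$

The inequality $\ln x\le2(\sqrt x-1)$ gives $x\ln x-x+1\le(\sqrt x-1)^2(2\sqrt x+1)$. The right side is at most $5(\sqrt x-1)^2$ for $x\le4$, and at most $2x^{3/2}$ for $x>4$. Hence $D(W_h\|Q)\le5g_t(h)$, and the chain rule gives $I(h;\tau)\le5\Gamma$.

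**Step 2: replaying a run.** The queries on a realized transcript $\tau$ form a design. Let $P^\tau_h(y)=\prod_tW_{q_t}(y_t\mid h)$ be its response laws, and define

$$F_t(y)=\sum_h\pi_t(h)\,a_t(h,y_t)\sqrt{P^\tau_h(y)},\qquad F=\sum_tF_t.$$

The vector $\sqrt{\max_hP_h^\tau}$ has squared norm at most $N$. Its inner product with $F$ is at least $\sum_{t,h}\pi_t(h)g_t(h)$. By Cauchy–Schwarz,

$$\Gamma^2\le N\,\mathbb E\|F\|^2.\tag{3}$$

It remains to prove $\mathbb E\|F\|^2\le156\,\Gamma$.

**Step 3: a potential.** For $\phi:H\to[0,\infty)$, let

$$\Psi(\pi,\phi)=20\|\phi\|_{L^1(\pi)}+56\|\phi\|_{L^2(\pi)}.$$

Fix a history before step $t$ and a hypothesis $j\in H$. Drop the index $t$, write $\rho=\rho_t(j,\cdot)$, and let $\pi'$ be the next posterior. We claim

$$\sum_h\pi(h)\phi(h)b(h,j)\le\Psi(\pi,\phi)-\mathbb E\,\Psi(\pi',\phi\rho).\tag{4}$$

If $\|\phi\|_{L^2(\pi)}=0$, both sides vanish. Otherwise scale this norm to one, so that $\mu=\pi\phi^2$ is a probability distribution. By Bayes' rule, the expected decreases of the two norms are

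$$\Delta_1=\sum_h\pi\phi\,(1-\rho),\qquad\Delta_2=1-\langle\sqrt Q,v\rangle,\quad\text{where } v=\Big(\sum_h\mu(h)\rho(h)^2W_h\Big)^{1/2}.$$

Let $\epsilon=1-\|v\|^2=\sum_h\mu\,(1-\rho^2)$. Then $\|\sqrt Q-v\|^2=2\Delta_2-\epsilon$, so $\epsilon\le2\Delta_2$.

Jensen's inequality gives $v\ge\sum_h\mu\rho\sqrt{W_h}$ pointwise. Thus $\langle v,\sqrt{W_j}\rangle\ge1-\epsilon$ and $\|v-\sqrt{W_j}\|^2\le\epsilon$. The triangle inequality now gives $e(j)\le4\Delta_2$. Since $e(h)\le4(1-\rho(h))+2e(j)$, we obtain

$$\sum_h\pi\phi\,e\le4\Delta_1+8\Delta_2,\qquad\sum_h\mu\,e\le16\Delta_2.$$

Let $w=\sum_h\pi(h)\phi(h)W_h\mathbf 1_{Z_h}$. Then $\sum_zw\le4\sum_h\pi\phi\,e$. Cauchy–Schwarz gives $w^2\le Q\sum_h\mu(h)W_h\mathbf 1_{Z_h}$, so $\sum_zw^2/Q\le64\Delta_2$. Writing $\sqrt{W_j}=\sqrt Q+(\sqrt{W_j}-\sqrt Q)$, we bound the left side of (4) by

$$\sum_h\pi\phi\,e+\sum_zw\sqrt{\frac{W_j}Q}\;\le\;5\sum_h\pi\phi\,e+\Big(e(j)\sum_z\frac{w^2}Q\Big)^{1/2}\le\;20\Delta_1+56\Delta_2.$$

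This proves (4).

**Step 4: summing overlaps.** Fix a step $s$, the history before it, and $j$ in the support of $\pi_s$. For $t>s$, put

$$\phi^j_t(h)=b_s(j,h)\prod_{s<r<t}\rho_r(j,h).$$

Conditionally on this history, (4) telescopes to

$$\mathbb E\sum_{t>s}\sum_h\pi_t(h)\phi^j_t(h)b_t(h,j)\le\mathbb E\,\Psi(\pi_{s+1},b_s(j,\cdot))\le76\,\|b_s(j,\cdot)\|_{L^2(\pi_s)}.$$

The last step uses Jensen's inequality and $\mathbb E\pi_{s+1}=\pi_s$. At step $s$, each function $h\mapsto\sqrt{W_h(z)/Q(z)}$ has $L^2(\pi_s)$ norm one. Minkowski's inequality therefore gives

$$\|b_s(j,\cdot)\|_{L^2(\pi_s)}\le e_s(j)+W_j(Z_j)\le g_s(j).$$

Inner products factor over the coordinates of $y$, and affinities are at most one. Hence, for $s<t$,

$$\langle F_s,F_t\rangle\le\sum_{j,h}\pi_s(j)\pi_t(h)\phi_t^j(h)b_t(h,j).$$

Together these bounds give $\mathbb E\sum_{s<t}\langle F_s,F_t\rangle\le76\,\Gamma$.

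For a diagonal term, let $w_1=\sum_h\pi_t(h)W_h\mathbf 1_{Z_h}$, which is at most $Q$. Dropping the other coordinates in the same way,

$$\|F_t\|^2\le\Big\|\sum_h\pi_t(h)a_t(h,\cdot)\sqrt{W_h}\Big\|^2\le2\Big(\sum_h\pi_te_t\Big)^2+2\sum_z\frac{w_1^2}Q\le4\sum_h\pi_tg_t.$$

Thus $\mathbb E\|F\|^2\le156\,\Gamma$. By (3), $\Gamma\le156N$, which proves Theorem 3. ∎

**Proof of Corollary 4.** Write $V=V_{\rm na}$, $u_h^\star=\max_au(a,h)$ and $w_h=p(h)u^\star_h$. Utilities are nonnegative, so every design satisfies

$$\sum_y\max_hw_hP_h(y)\le V.\tag{5}$$

In particular $w_h\le V$, and we may assume $V>0$. Hypothesis $h$ contributes at most $w_h$ to $V_{\rm ad}$.

Let $S_k=\{h:2^{-k-1}V<w_h\le2^{-k}V\}$ for $k\ge0$. The classes with $2^k\ge n^{1/4}$ contribute at most $Vn^{3/4}$ in total. Those with $|S_k|\le\sqrt n$ contribute at most $2V\sqrt n$.

Consider any other class. By (5), the specification restricted to $S_k$ has fixed capacity at most $2^{k+1}$. Put $\gamma(a,h)=u(a,h)/u_h^\star\in[0,1]$. Taking action $a$ without querying shows that $\sum_{h\in S_k}\gamma(a,h)\le2^{k+1}$. So $\gamma(a,\cdot)$ has mean at most $2n^{-1/4}$ on $S_k$.

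Run the optimal adaptive policy with $h$ uniform on $S_k$, and let $a$ be its action. Let $h'$ be an independent copy of $h$, and put $t=\frac14\ln n$. The variational formula for relative entropy, Theorem 3 and the bound $e^{t\gamma}\le1+e^t\gamma$ give

$$t\,\mathbb E\gamma(a,h)\le I(h;a)+\ln\mathbb Ee^{t\gamma(a,h')}\le780\cdot2^{k+1}+\ln3.$$

The class therefore contributes at most $2^{-k}V|S_k|\,\mathbb E\gamma(a,h)\le KV|S_k|/\ln n$. Summing over $k$ completes the proof. ∎

## B PROOF OF THE CERTIFICATE

Discard unaffordable queries; if none remain, then $A=1$. Scale the budget to one, and put $L=\ln\nu\ge1$. For a query $q$, define

$$d_q(h,j)=\big\|\sqrt{W_q(\cdot\mid h)}-\sqrt{W_q(\cdot\mid j)}\big\|^2\le2,\qquad\delta_q=52Lc_q.$$

A set is *$\delta$-separated* if $d_q\ge\delta$ on all its pairs. Call a nonempty $S\subseteq H$ *tame for $q$* if, for every $\delta\ge\delta_q$, each $\delta$-separated subset of $S$ has at most $1+2\nu\delta_q/\delta$ elements.

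We first show that a little side information makes every query tame. We then bound the Rényi radius of a tame query.

### B.1 Splitting

Fix an optimal deterministic policy. Maintain a set $S$ containing the true hypothesis, starting from $S=H$. Before each query $q$, repeat the following until $S$ is tame for $q$:

1. Choose a $\delta$-separated set that violates tameness, and let $s\ge2$ be its size.
2. Partition $S$ into the $s$ Voronoi cells of these centers, breaking ties arbitrarily.
3. Reveal the cell containing the truth, and replace $S$ by that cell.

Each split shrinks $S$, so the process terminates.

**Lemma 9.** *On every branch, the split sizes satisfy $\sum_i(s_i-1)<2\nu$. Hence $\prod_is_i\le4^\nu$.*

*Proof.* Say that a split *retires* the $s-1$ centers outside the revealed cell. Suppose a branch retires at least $M=\lceil2\nu\rceil$ hypotheses. Keep the first $M$, together with the splits that retire them.

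Build a design that, for each such split, repeats its query $\lceil24L/\delta\rceil\le26L/\delta$ times. This block costs at most

$$\frac{\delta_q}{2\delta}\le\min\Big\{\frac12,\frac{s-1}{4\nu}\Big\}.$$

The splits before the last retire fewer than $2\nu$ hypotheses, so their blocks cost at most $1/2$ in total. The last block also costs at most $1/2$. The design is therefore feasible.

Two hypotheses retired by the same split have $d_q\ge\delta$ for that split. A hypothesis retired later lies in the revealed cell, so the triangle inequality for $\sqrt{d_q}$ puts it at $d_q\ge\delta/4$ from each center retired by that split. One response has affinity $1-d_q/2$. Every pair among the $M$ hypotheses thus has affinity at most $e^{-3L}=\nu^{-3}$ under the design.

Maximum-likelihood decoding among these hypotheses errs with probability at most $(M-1)\nu^{-3}<1/2$ under each of them. The success probabilities sum to more than $\nu$, contradicting (1). The product bound follows from $s\le2^{s-1}$. ∎

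### B.2 One tame query

**Lemma 10.** *If $S$ is tame for $q$, there is a probability distribution $Q$ such that every $h\in S$ satisfies*

$$\sum_zW_q(z\mid h)^\alpha Q(z)^{1-\alpha}\le\exp\big(K^\alpha\nu^{(\alpha-1)/2}L^3c_q\big).$$

Terms with $W_q(z\mid h)=0$ are read as zero.

*Proof.* Write $W_h=W_q(\cdot\mid h)$, $f_h=\sqrt{W_h}$, $\delta=\delta_q$ and $\eta=\nu^{(\alpha-1)/2}\delta$. Note that $\eta\ge\nu\delta$. Let $|R|$ denote the total mass of a measure $R$. It suffices to find $R$ with

$$|R|\le1+K^\alpha L^2\eta,\qquad\sum_zW_h^\alpha R^{1-\alpha}\le1+K^\alpha L^2\eta\quad(h\in S),\tag{6}$$

since we can then take $Q=R/|R|$.

If $\delta>1/128$, take $R=\max_{h\in S}W_h$. Its mass is at most $\nu\le128\eta$, and the second sum is at most one. Assume from now on that $\delta\le1/128$.

**Step 1: a base measure.** Let $J=O(L)$ be the least integer with $2^J>2\nu$. For $0\le k\le J$, let $\mathcal N_k$ be a maximal $2^k\delta$-separated subset of $S$. By tameness, $|\mathcal N_k|\le4\nu2^{-k}$ for $k<J$, and $\mathcal N_J$ is a single point $o$.

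For $k<J$, give each $j\in\mathcal N_k$ a parent $j'\in\mathcal N_{k+1}$ with $d_q(j,j')<2^{k+1}\delta$. Define, pointwise in $z$,

$$G=\Big(J\sum_{k<J}\sum_{j\in\mathcal N_k}(f_j-f_{j'})^2\Big)^{1/2},\qquad B=f_o^2+G^2.$$

Then $\|G\|^2\le8J^2\nu\delta$. Also $d_q(h,o)\le4\nu\delta$ for all $h\in S$. Consequently,

$$1\le|B|\le1+KL^2\eta,\qquad\|f_h-\sqrt B\|^2\le KL^2\eta.\tag{7}$$

Following parents and applying Cauchy–Schwarz gives $f_j\le f_o+G\le\sqrt{2B}$ for every $j\in\mathcal N_0$.

Let $Z_h=\{z:W_h(z)>8B(z)\}$, and choose $j\in\mathcal N_0$ with $d_q(h,j)<\delta$. On $Z_h$ we have $f_h-f_j\ge f_h/2$. Hence

$$W_h(Z_h)\le4\delta.\tag{8}$$

**Step 2: a collision bound.** Let $r\in\{1,2\}$. Suppose that $D_1,D_2,\dots$ are disjoint sets of symbols, and that $h_i\in S$ satisfies $W_{h_i}>200\nu^{1/r}B$ on $D_i$. We claim

$$\sum_iW_{h_i}(D_i)^r\le8\nu(128\delta)^r.\tag{9}$$

Put $m=\lfloor1/(64\delta)\rfloor$. Then $m\ge2$, $m\ge1/(128\delta)$ and $mc_q\le1$. Let $x_i=mW_{h_i}(D_i)$. Since $D_i\subseteq Z_{h_i}$, (8) gives $x_i\le1/16$. If (9) fails, we can therefore pass to a subfamily with $8\nu<\sum_ix_i^r\le9\nu$.

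Consider the design that repeats $q$ exactly $m$ times. Let $E_i$ be the event that exactly $r$ responses lie in $D_i$ and fewer than $r$ lie in each other $D_j$. These events are disjoint.

Work under $h_i$. There are $\binom mr\ge m^r/4$ choices of positions for the $r$ responses in $D_i$. The remaining responses meet $Z_{h_i}$ with probability at most $1/16$. They put at least $r$ symbols into some $D_j\setminus Z_{h_i}$ with probability at most

$$\sum_j\big(8mB(D_j)\big)^r\le\frac{(8/200)^r}{\nu}\sum_jx_j^r\le0.36.$$

Thus $P_{h_i}(E_i)\ge x_i^r/8$. Summing over $i$ contradicts (1), which proves (9).

**Step 3: enlarging the measure.** We take $R=B+R_\infty+\sum_\lambda R_\lambda$, with the extra terms defined below. We bound the second sum in (6) on four ranges of $W_h/B$.

*Ratios at most $8$.* Taylor's theorem gives

$$x^\alpha\le1+\alpha(x-1)+K^\alpha(\sqrt x-1)^2\qquad(0\le x\le8).$$

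The function $B+\alpha(W_h-B)$ is positive on $Z_h$, and its sum over all symbols is $|B|+\alpha(1-|B|)\le1$. By (7) and $R\ge B$, this range contributes at most $1+K^\alpha L^2\eta$.

*Ratios in $(8,200\sqrt\nu]$.* By (8), these contribute at most $4\delta(200\sqrt\nu)^{\alpha-1}\le K^\alpha\eta$.

*Ratios above $200\nu$, including infinite ratios.* Let $R_\infty$ equal $\max_{h\in S}W_h$ wherever this maximum exceeds $200\nu B$, and zero elsewhere. Applying (9) with $r=1$ to singletons gives $|R_\infty|\le K\nu\delta\le K\eta$. On this range $R\ge W_h$, so it contributes at most $4\delta$.

*The remaining ratios.* Cover them by the $O(L)$ intervals $(\lambda,2\lambda]$ with $\lambda=2^k\cdot200\sqrt\nu<200\nu$ and $k\ge0$. Fix one such $\lambda$, and let $Y_h=\{z:\lambda B<W_h\le2\lambda B\}$.

Cover $\bigcup_hY_h$ greedily. At stage $i$, choose $h_i$ so that the uncovered part $D_i$ of $Y_{h_i}$ has the largest possible $B$-mass, and call this mass $\beta_i$. The $\beta_i$ are nonincreasing. For every $h\in S$ and $t>0$, the greedy choice at the first stage with $\beta_i\le t$ shows that

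$$\sum_{i:\,\beta_i\le t}B(Y_h\cap D_i)\le t.\tag{10}$$

Applying (9) with $r=2$ gives $\sum_i\beta_i^2\le K\nu\delta^2/\lambda^2$. Put $\beta=\eta/\lambda^\alpha$. Let $R_\lambda=(\beta_i/\beta)B$ on each $D_i$, and zero elsewhere. Since $\lambda<200\nu$,

$$|R_\lambda|=\frac1\beta\sum_i\beta_i^2\le\frac{K\nu\delta^2\lambda^{\alpha-2}}{\eta}\le K^\alpha\eta.$$

On $D_i$ we have $R\ge\max\{1,\beta_i/\beta\}B$. Group the indices by the dyadic size of $\beta_i/\beta$, and use (10) and $\alpha-1\ge2$. This gives

$$\sum_{z\in Y_h}W_h^\alpha R^{1-\alpha}\le(2\lambda)^\alpha\Big(\beta+\sum_{k\ge0}2^{k+1}\beta\,4^{-k}\Big)=5\cdot2^\alpha\eta.$$

Adding the masses and contributions of all ranges proves (6). ∎

### B.3 Proof of Theorem 5

Let $\widetilde P_h$ be the law of the transcript together with the revealed cells. Define a reference law $\widetilde Q$ on these extended transcripts as follows. At each split, choose a cell uniformly. At each query, draw the response from the distribution of Lemma 10 for the current pair $(S,q)$.

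Under $h$, the revealed cell is determined by the history. By Lemma 9, the splits multiply $\widetilde P_h/\widetilde Q$ by at most $4^\nu$ on every branch. Costs sum to at most one on every branch, so Lemma 10 and backward induction give

$$\sum_\omega\widetilde P_h(\omega)^\alpha\widetilde Q(\omega)^{1-\alpha}\le4^{\nu(\alpha-1)}\exp\big(K^\alpha\nu^{(\alpha-1)/2}L^3\big).$$

Revealing cells cannot decrease the sum in Definition 1. By Hölder's inequality,

$$A\le\sum_\omega\max_h\widetilde P_h(\omega)\le\Big(\sum_h\sum_\omega\widetilde P_h(\omega)^\alpha\widetilde Q(\omega)^{1-\alpha}\Big)^{1/\alpha}.$$

Taking logarithms yields (2). ∎

## C SPECIAL CASES AND CONSTRUCTIONS

**Proof of Proposition 2.** An optimal decision tree has $A$ nonempty leaves. From the root, always follow the child with the most nonempty leaves below it. If the nodes on this path have $s_1,s_2,\dots$ nonempty children, then

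$$A\le\prod_ts_t\le2^{\sum_t(s_t-1)}.$$

Used as a design, the queries on the path produce at least $1+\sum_t(s_t-1)$ distinct answer vectors. Hence $A\le2^{N-1}$. The ratio bound follows because $A\le n$ and $x/(1+\log_2x)$ is nondecreasing on the positive integers. ∎

**Proof of Proposition 6.** Since $b\ge2$, a response is correct with probability $(1+\lambda-\lambda/b)/b\ge(1+\lambda/2)/b$. Consider the policy that always queries the word formed by its previous responses. It identifies $h$ when all $T$ responses are correct, so $A\ge(1+\lambda/2)^T$.

Now fix a design. For a response vector, let $X$ be the largest number of positions that agree with the noiseless answers of a single hypothesis. Relative to uniform responses, each agreement multiplies the likelihood by at most $1+\lambda$, and each disagreement by at most one. With probabilities taken under uniform responses,

$$\sum_y\max_hP_h(y)\le\mathbb E(1+\lambda)^X=1+\lambda\sum_{r\ge1}(1+\lambda)^{r-1}\Pr(X\ge r).$$

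The sets $\{h:i_v(h)=i\}$ with $i\ne0$ are pairwise nested or disjoint, and $s$ such sets create at most $s+1$ atoms. Any $r$ queries therefore have at most $1+r(b-1)\le rb$ noiseless answer vectors. A union bound gives

$$\Pr(X\ge r)\le\binom Tr\,r\,b^{1-r}\le\frac{T^rb^{1-r}}{(r-1)!}.$$

Use this for $r\ge2$, and use $\Pr(X\ge1)\le1$. Since $b\ge(1+\lambda)T^2$,

$$N\le1+\lambda+\lambda\sum_{r\ge2}\frac{T^{2-r}}{(r-1)!}\le1+e\lambda\le1+3\lambda.\qquad∎$$

**Proof of Theorem 7.** For the lower bounds, apply Proposition 6 with

$$\lambda=(\nu-1)/3,\qquad b=\lceil(1+\lambda)\ln^2n\rceil,\qquad T=\lfloor\ln n/\ln b\rfloor.$$

For large $n$ we have $T\le\ln n$, so its hypothesis holds. Pad to $n$ hypotheses with duplicates, which changes neither capacity. Then $\ln A\ge T\ln(1+\lambda/2)$ and $\ln b=\ln\nu+2\ln\ln n+O(1)$. Both lower bounds follow.

For the upper bound in part 1, put $\ell=\ln\ln n$ and $x=\ell/\ln\nu$. For large $n$ we have $1\le x\le\ell$. The claimed value is $E=\ln n/(1+2x)$, which is at least $\ln n/(3\ell)$.

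Fix $\epsilon\in(0,1)$ and apply (2) with $\alpha=\max\{3,\,1+2(1-\epsilon)x\}$. The first term is at most $E/(1-\epsilon)$. For the second term there are two cases:

- If $\alpha=3$, then $x\le1/(1-\epsilon)$, so $E=\Omega_\epsilon(\ln n)$. The second term is $O(\nu\ell^3)=o(\ln n)$.
- If $\alpha>3$, the second term is at most $K^{3x}(\ln n)^{1-\epsilon}\ell^3$. This is $(\ln n)^{1-\epsilon+o(1)}$ because $\nu\to\infty$.

In both cases the second term is $o(E)$. Letting $\epsilon\to0$ proves part 1.

For part 2, apply (2) with $\max\{\nu,3\}$ and $\alpha=\kappa\ell$. For small enough $\kappa=\kappa(\nu)>0$, the second term is $O_\nu(\sqrt{\ln n})$. ∎

**Proof of Proposition 8.** Take $H=\{0,1,2\}^d$, with $i_v(h)$ as in Section 5, and put $\epsilon=10^{-3}$. Each word $v$ of length less than $d$ has three queries:

- Two noiseless *tests*, of cost one each, ask whether $i_v(h)=1$ and whether $i_v(h)=2$.
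- An *exclusion query*, of cost $c=-\frac87\ln(1-\epsilon)$, names each digit other than $i_v(h)$ with probability $\epsilon$. Otherwise it returns a blank.

The budget is $C=1.575\,d$.

*Adaptive value.* At the known prefix, repeat the exclusion query until it names a digit. One test then decides between the other two digits. The costs of the $d$ levels are independent and identically distributed, with mean $1+c/(2\epsilon)<1.572$. Stop if the budget would be exceeded. By the law of large numbers, $A=(1-o(1))n$.

*One node.* Fix a design and a word $v$. Let $\sigma_v$ be the sum in Definition 1 for the queries made at $v$, viewed as a channel with input $i_v\in\{0,1,2\}$. We claim that $\sigma_v-1$ is at most the cost of those queries.

Suppose there are $m$ exclusion queries, and put $x=(1-\epsilon)^m$ and $y=1-x$. Their cost satisfies

$$mc=-\tfrac87\ln(1-y)\ge\tfrac87\big(y+y^2/2+y^3/3\big)\ge y+y^2,$$

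where the last step uses $3-9y+8y^2>0$. For these queries, any two of the three response laws have overlap $x$, and all three have overlap $(1-2\epsilon)^m\le x^2$.

With no test, inclusion–exclusion gives $\sigma_v\le3-3x+x^2=1+y+y^2$. With one test, $\sigma_v=3-x=2+y$. With at least two tests, $\sigma_v\le3$. The claim holds in each case.

*The whole tree.* Consider the queries at $v$ and its descendants. Let $M_v$ be the pointwise maximum of their response laws over hypotheses extending $v$. Let $O_v$ be their response law when all noiseless digits are zero. At a leaf, $M_v=O_v=1$.

The law $O_v$ applies to every hypothesis not extending $v$. It also applies to $v0\cdots0$, so $M_v\ge O_v$. Let $U_i$ be the law of the responses at $v$ itself when $i_v=i$. Then

$$M_v=\max_i\,U_iM_{vi}\prod_{j\ne i}O_{vj}\;\le\;\big(\max_iU_i\big)\prod_jO_{vj}+\sum_iU_i\,(M_{vi}-O_{vi})\prod_{j\ne i}O_{vj}.$$

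Summing over responses gives $|M_v|-1\le(\sigma_v-1)+\sum_i(|M_{vi}|-1)$. By induction and the one-node claim, $N\le1+C$. Therefore

$$\frac AN\ge(1-o(1))\,\frac{\log_23}{1.575}\cdot\frac n{\log_2n},$$

and $(\log_23)/1.575>1.0063$. ∎
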